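# Invariants and Model Checking in Ortholattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthologic has polynomial-time proof search and interpolation, and has therefore been proposed as a basis for model checking. We study when its proofs of bounded safety extend to a proof of unbounded safety. For a sequential circuit that is unrolled by substitution and checked without axioms, we show that orthologic proves safety at every depth exactly when there is an inductive invariant in quantified orthologic. One block of universal quantifiers suffices and is sometimes necessary; circuits without inputs need none. Deciding whether such an invariant exists is PSPACE-complete. In contrast, provability at every depth is $\Pi^0_1$-complete when either the initial condition or a general transition relation is given by axioms. With the initial condition as an axiom, the existence of a quantifier-free invariant is $\Sigma^0_1$-complete, even for classically safe circuits without inputs. It remains undecidable over orthomodular lattices and over modular ortholattices.

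## 1 Introduction

An interpolation-based model checker proves that no error is reachable in $k$ steps, extracts interpolants from the proof, and tries to assemble them into an inductive invariant [13]. For Boolean systems this method is complete. The reason is finiteness: there are finitely many states, and finitely many candidate invariants up to equivalence [18]. The price is that each bounded query is a coNP-hard problem.

Orthologic, the logic of ortholattices, drops distributivity from classical logic. Its validity problem is decidable in quadratic time, and entailment from axioms in cubic time [7, 9]. Guilloud, Gambhir and Kunčak [8] showed that its interpolants are computable in polynomial time, and proposed using them to prove unreachability. They also introduced quantified orthologic (QOL), and showed that both quantifier elimination and refutation-based interpolation fail.

Their algorithm handles one bounded query. This paper studies the step from bounded queries to invariants. If orthologic proves safety at each depth, does it prove some invariant? Can one decide whether it does? The classical argument is unavailable, because the free ortholattice on two generators is already infinite [1]. The answers depend on how the bounded query is written, even among forms that classical logic does not distinguish (Table 1).

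| Transitions given by | Initial condition given as | Provability at every depth |
|---|---|---|
| conjuncts | a conjunct | polynomial time, but only three consecutive conjuncts matter |
| substitution | the left side of $\le$ | PSPACE-complete, and equivalent to having a QOL invariant |
| substitution | an axiom | $\Pi^0_1$-complete |
| arbitrary axioms | the left side of $\le$ | $\Pi^0_1$-complete |

*Table 1. Four ways of unrolling a Boolean system in orthologic.*

**Contributions.**

1. We show that the usual encoding of a bounded run as one conjunction is refutable in orthologic only for local reasons (Proposition 1).
2. We show that invariant inference is undecidable when the initial condition is an axiom, and that provability at every depth is then not recursively enumerable (Theorem 1, Corollary 1). The latter also holds when the transition relation is given by axioms (Theorem 2).
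3. For unrolling by substitution without axioms, we prove that invariants are complete and that their existence is PSPACE-complete (Theorem 3). The algorithm removes subformulas that have become constant, and computes an eventually periodic sequence of quadratic-size interpolants for the simplified circuit.
4. We show that this completeness theorem needs quantifiers when the circuit has inputs (Proposition 2).

**Preliminaries.** Formulas are in negation normal form: they are built from literals, $0$ and $1$ by binary $\land$ and $\lor$, and $\neg\varphi$ denotes the De Morgan dual of $\varphi$. They are quantifier-free unless stated otherwise. Substitutions commute with $\neg$.

We write $\varphi\le\psi$ if the inequality holds in all ortholattices, and $\equiv$ for the induced equivalence. For a finite set $\Gamma$ of inequalities, called *axioms*, $\Gamma\vdash\varphi\le\psi$ means that every ortholattice valuation satisfying $\Gamma$ satisfies $\varphi\le\psi$.

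We write $\varphi\sqsubseteq\psi$ if the inequality holds in all bounded lattices when $x$ and $\neg x$ are treated as unrelated variables. This relation implies $\le$ and is decidable in polynomial time. It is preserved when literals are replaced independently by formulas. We use two known facts.

**Fact 1** (Whitman [22, 5]). *Let $\alpha$ be $1$, a literal or a conjunction, and let $\beta$ be $0$ or a disjunction. If $\alpha\sqsubseteq\beta$, then either $\alpha=\alpha_1\land\alpha_2$ with some $\alpha_m\sqsubseteq\beta$, or $\beta=\beta_1\lor\beta_2$ with $\alpha\sqsubseteq\beta_m$ for some $m$.*

The cases with constants follow because the free bounded lattice is the free lattice with two new bounds.

**Fact 2** (Schulte Mönting [19], in the form dual to Laurent [11, Theorem 2.1 and Proposition 2.3]). *Write $\alpha\perp\beta$ for $\alpha\le\neg\beta$. Then $\perp$ is the least relation closed under these rules:*

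- (Sym) *from $\alpha\perp\beta$ infer $\beta\perp\alpha$;*
- (Hyp) *$\ell\perp\neg\ell$ for every literal $\ell$;*
- (Zero) *$0\perp\beta$;*
- (And) *from $\alpha_m\perp\beta$ for some $m$ infer $\alpha_1\land\alpha_2\perp\beta$;*
- (Or) *from $\alpha_1\perp\beta$ and $\alpha_2\perp\beta$ infer $\alpha_1\lor\alpha_2\perp\beta$;*
- (Weak) *from $\alpha\perp\alpha$ infer $\alpha\perp\beta$.*

Note that $\alpha\perp\alpha$ means $\alpha\equiv0$. A formula is *reduced* if each of its subformulas that is equivalent to $0$ or $1$ is that constant. Replacing the maximal such subformulas by constants reduces a formula in polynomial time. The next lemma is due to Bruns [1]; we will also need its proof.

**Lemma 1.** *If $\varphi$ and $\psi$ are reduced and $\varphi\le\psi$, then $\varphi\sqsubseteq\psi$.*

*Proof.* Read $\alpha\perp\beta$ as $\alpha\sqsubseteq\neg\beta$. Every rule except (Weak) remains valid, with (Sym) following from lattice duality. (Weak) remains valid when $\alpha$ is the constant $0$. A derivation of $\varphi\perp\neg\psi$ contains only subformulas of the reduced formulas $\varphi$ and $\neg\psi$, so it uses (Weak) only in that case. ∎

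## 2 Safety in Orthologic: Systems, Unrollings, and Invariants

**Definition 1 (System).** A *system* consists of disjoint finite sets $X$ of state variables and $U$ of inputs, an initial condition $A$ and a property $B$ over $X$, and a next-state formula $f_x$ over $X\cup U$ for each $x\in X$. Its size is denoted by $n$. We put $f_{\neg x}=\neg f_x$, and write $\varphi[f]$ for the result of substituting $f_x$ for each $x$.

Take copies $u_0,u_1,\dots$ of each input, identifying $u_0$ with $u$. For $\varphi$ over $X\cup U$, the *unrolling* $\varphi\langle k\rangle$ expresses the value of $\varphi$ at time $k$. It is given by the substitutions
$$x\langle0\rangle=x,\qquad x\langle k+1\rangle=f_x\langle k\rangle,\qquad u\langle k\rangle=u_k .$$
Let $\mathrm{sh}$ be the substitution $x\mapsto f_x$, $u_k\mapsto u_{k+1}$. Induction on $k$ gives
$$\mathrm{sh}(\varphi\langle k\rangle)=\varphi\langle k+1\rangle. \tag{1}$$

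**Definition 2 (Safety and invariants).** A system is *OL-safe at depth $k$* if $A\le B\langle k\rangle$, and *OL-safe* if this holds for all $k\ge0$. An *invariant* is a formula $I$, possibly quantified, with free variables in $X$ and with
$$A\le I,\qquad I\le I[f],\qquad I\le B .$$

For quantified formulas, $\le$ means derivability in the calculus QOL of [8]. We use only the following properties of that calculus. It extends orthologic and has the cut rule. It derives $\bigwedge u.\varphi\le\varphi$. It infers $\psi\le\bigwedge u.\varphi$ from $\psi\le\varphi$ when $u$ is not free in $\psi$. Finally, it is sound in complete ortholattices, where quantifiers denote infima and suprema.

An OL-safe system is classically safe, since $\{0,1\}$ is an ortholattice. The converse fails already at depth $0$.

## 3 Failure of Unrolling by Conjunction

SAT-based model checkers usually describe a step by a formula $T(X,X')$. They take copies $X_0,\dots,X_k$ of the state variables and refute the conjunction of
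$$C_0=A(X_0),\qquad C_i=T(X_{i-1},X_i)\quad(1\le i\le k),\qquad C_{k+1}=\neg B(X_k).$$
Orthologic cannot carry information along this conjunction.

**Proposition 1.** *If $C_0\land\dots\land C_{k+1}\equiv0$, then the conjunction of at most three consecutive $C_i$ is already equivalent to $0$.*

*Proof.* Reduce each $C_i$. Choose a minimal set $M$ of indices such that $C=\bigwedge_{i\in M}C_i\equiv0$; we may assume $|M|\ge2$. In a shortest derivation of $C\perp C$, the premise of (Weak) always concerns a proper subformula of $C$. That subformula is equivalent to $0$, so by minimality and reducedness it is the constant $0$. As in Lemma 1, $C\sqsubseteq\neg C$.

Repeated use of Fact 1 gives $j\in M$ with $C\sqsubseteq\neg C_j$ or $C_j\sqsubseteq\neg C$. These are equivalent by duality. In the first, replace by $1$ both literals of each variable absent from $C_j$. This leaves $C_j$ unchanged and weakens every other $C_i$. If $|i-j|\ge2$, then $C_i$ becomes variable-free, and hence equivalent to $1$ because $C_i\not\equiv0$. So the conjunction of the $C_i$ with $|i-j|\le1$ lies below both $C_j$ and $\neg C_j$. ∎

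All depths $k\ge3$ therefore have the same answer, and provability at every depth is decidable in polynomial time. However, if $A$ is classically satisfiable and every state has a successor, a refutation at depth $k\ge3$ exists only if no path of two steps, from any state, ends outside $B$. A useful method needs substitution or axioms.

## 4 No Decision Procedure in the Presence of Axioms

Axioms bring orthologic closer to classical logic while keeping each bounded query decidable. We show that they make the unbounded problem undecidable.

### 4.1 Direct Images as Formulas

For variables $e,d,g$, define
$$\Diamond_g(\varphi)=\Big(\big(((\varphi\land e)\lor g)\land\neg e\big)\lor d\Big)\land e .$$
This operation is monotone in $\varphi$. Classically it equals $d\land e$ and ignores its argument. On subspaces it can compute the image of a set under a function. The device of representing a map by its graph comes from von Neumann's coordinatization [14].

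Given a set $\Omega$, consider the real Hilbert space with orthonormal basis $\{v_\omega,v'_\omega:\omega\in\Omega\}$, and the ortholattice of its closed subspaces. All spans below are closed spans. For $Y\subseteq\Omega$, let $[Y]$ be the span of $\{v_\omega:\omega\in Y\}$. Interpret $e$ as $[\Omega]$, and $d$ as the span of the vectors $v_\omega+v'_\omega$.

**Lemma 2.** *Let $\pi$ be a partial function on $\Omega$ with finite fibres. Interpret $g$ as the span of the vectors $v_\omega+v'_{\pi(\omega)}$ with $\omega\in\operatorname{dom}\pi$. If $y\land e=[Y]$, then $\Diamond_g(y)=[\pi(Y)]$.*

*Proof.* Suppose first that $\Omega$ is finite. A vector $\sum c_\omega(v_\omega+v'_{\pi(\omega)})$ can be moved into $\neg e$ by adding an element of $[Y]$ exactly when $c$ is supported on $Y$. Hence $([Y]\lor g)\land\neg e$ is spanned by the $v'_\omega$ with $\omega\in\pi(Y)$. Joining with $d$ and meeting with $e$ gives $[\pi(Y)]$ in the same way.

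In general, split the space into the finite-dimensional summands spanned by $v'_\omega$ and $\{v_\xi:\pi(\xi)=\omega\}$, together with the lines through $v_\xi$ for $\xi\notin\operatorname{dom}\pi$. The subspaces $[Y]$, $g$ and $\neg e$ respect this orthogonal decomposition, so the first computation can be done in each summand. The second can be done in each plane spanned by $v_\omega,v'_\omega$. ∎

### 4.2 The Initial Condition as an Axiom

Throughout, a Turing machine is deterministic and starts on a blank tape. It may accept, reject, or run forever.

**Theorem 1.** *From a Turing machine $M$ one can compute a classically safe system without inputs, in which $A$ is a conjunction of literals, such that:*

*(a) If $M$ does not reject, then $1\le A\vdash1\le B\langle k\rangle$ for all $k$.*

*(b) If $M$ accepts, then some quantifier-free $I$ over $X$ satisfies $1\le A\vdash 1\le I$, as well as $I\le I[f]$ and $I\le B$.*

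*(c) If $M$ rejects, then for some $k$ there is a valuation in the subspace ortholattice of some $\mathbb R^m$ with $A=1$ and $B\langle k\rangle\ne1$. There is also a valuation in a nontrivial orthomodular lattice with $A=1$ and $B\langle k\rangle=0$.*

The system generates two sequences of formulas. The order relations between their members form the space-time diagram of $M$.

We first present $M$ as a cellular automaton. It has a finite alphabet $\Sigma$ containing distinct letters $\mathsf L,\mathsf R,\mathsf{acc},\mathsf{rej}$, and a rule $\delta:\Sigma^3\to\Sigma$ with $\delta(\mathsf{LLL})=\mathsf L$ and $\delta(\mathsf{RRR})=\mathsf R$. Its diagram $c:\mathbb N\times\mathbb Z\to\Sigma$ starts with $c(0,z)=\mathsf L$ for $z\le0$ and $c(0,z)=\mathsf R$ for $z\ge1$, and continues by
$$c(t+1,z)=\delta\big(c(t,z-1),c(t,z),c(t,z+1)\big).$$
Both $\mathsf L$ and $\mathsf R$ stand for unvisited blank cells, and $\delta(\mathsf{LLR})$ creates the head. We let $M$ mark its starting cell and return there before halting. The usual simulation then ensures that $c(t,0)=\mathsf{acc}$ for some $t$ exactly when $M$ accepts, and likewise for $\mathsf{rej}$.

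Give the cell $(t,z)$ the *coordinates* $i=2t+z$ and $j=2t+1-z$. Since information moves by at most one cell per step:

- if $i\le0$, then $c(t,z)=\mathsf L$;
- if $j\le0$, then $c(t,z)=\mathsf R$;
- if $i,j\ge1$, then $t\ge1$.

For $t\ge1$ and $m\in\{1,2,3\}$, the $m$-th *parent* of the cell is $(t-1,z-2+m)$. Its coordinates are $(i-4+m,\ j-m)$.

Take variables $e,d,h$, and $g_{w,m}$ for $w=w_1w_2w_3\in\Sigma^3$ and $m\in\{1,2,3\}$. Write $\Diamond_{w,m}$ for $\Diamond_{g_{w,m}}$. We define formulas $a_s(i)$ and $b_s(j)$ for $s\in\Sigma$. For $i\le0$, let $a_s(i)$ be $0$ if $s=\mathsf L$ and $1$ otherwise. For $j\le0$, let $b_s(j)$ be $1$ if $s=\mathsf R$ and $0$ otherwise. For positive arguments, let
$$
\begin{aligned}
a_s(i)&=h\lor\bigwedge_{\delta(w)=s}\ \bigvee_{m=1}^3\Diamond_{w,m}\big(a_{w_m}(i-4+m)\big),\\
b_s(j)&=h\lor\bigvee_{\delta(w)=s}\ \bigvee_{m=1}^3\Diamond_{w,m}\big(b_{w_m}(j-m)\big).
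\end{aligned}\tag{2}
$$

**Lemma 3.** *If $c(t,z)=s$ and the cell has coordinates $(i,j)$, then $a_s(i)\le b_s(j)$.*

*Proof.* We use induction on $t$. If $i\le0$, the left side is $0$. If $j\le0$, the right side is $1$. Otherwise, let $w$ list the letters of the three parents. By induction and monotonicity, the conjunct for $w$ in the first line of (2) lies below the disjunct for $w$ in the second. ∎

**Lemma 4.** *Fix $t_0$ and let $\Omega=\{(s,t,z): t\ge0,\ t+|z|\le t_0,\ c(t,z)\ne s\}$. The variables of (2) can be interpreted in the finite-dimensional space built on $\Omega$ so that*
$$v_{(s,t,z)}\in a_s(i)\land\neg b_s(j)$$
*for every $(s,t,z)\in\Omega$, where $(i,j)$ are the coordinates of $(t,z)$.*

*Proof.* Let $\pi_{w,m}$ send $(w_m,t-1,z-2+m)$ to $(\delta(w),t,z)$ whenever both lie in $\Omega$. Interpret $g_{w,m}$ as in Lemma 2. Interpret $h$ as $[H]$, where $H$ is the set of points whose cell has $j\le0$.

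By Lemma 2, each $a_s(i)$ and $b_s(j)$ denotes either the whole space or some $[Y]$. Associate with it the set $\Omega$ or $Y$, respectively. These sets obey (2), read with unions, intersections and direct images. It suffices to show that $\omega=(s,t,z)\in\Omega$ belongs to the set of $a_s(i)$ and not to the set of $b_s(j)$. We use induction on $t$.

Consider $a_s(i)$. If $i\le0$, then $s\ne\mathsf L$, so its set is $\Omega$. If $i\ge1$ and $j\le0$, then $\omega\in H$. Otherwise, take any $w$ with $\delta(w)=s$. Since $c(t,z)\ne s$, for some $m$ the $m$-th parent does not carry $w_m$. Thus $(w_m,t-1,z-2+m)$ lies in $\Omega$, and by induction in the set of $a_{w_m}(i-4+m)$. Its image under $\pi_{w,m}$ is $\omega$. So $\omega$ belongs to every conjunct.

Consider $b_s(j)$. If $j\le0$, then $s\ne\mathsf R$, so its set is empty. Otherwise $\omega\notin H$. The only possible preimage of $\omega$ under $\pi_{w,m}$ is $(w_m,t-1,z-2+m)$. If this point lies in $\Omega$, then by induction it is outside the set of $b_{w_m}(j-m)$. So $\omega$ belongs to no disjunct. ∎

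*Proof of Theorem 1.* The system has the following state variables.

- The *parameters* $e,d,h,g_{w,m}$ and $q$. They are uninitialized, and each is its own next-state formula.
- Registers $x_{s,r}$ and $y_{s,r}$, for $s\in\Sigma$ and $r\in\{0,1,2\}$, with the constants $a_s(-r)$ and $b_s(-r)$ as initial values. The registers with $r=0$ are updated by (2), using $x_{w_m,3-m}$ and $y_{w_m,m-1}$, respectively, as the arguments of $\Diamond_{w,m}$. Each other register copies the one with index $r-1$.
- A variable $\mathit{odd}$, with initial value $0$ and next-state formula $\neg\mathit{odd}$.
- A variable $\mathit{run}$, with initial value $1$ and next-state formula $\mathit{run}\land(\neg\mathit{odd}\lor E_{\mathsf{acc}})$.

The tests $E_s$ and the property are
$$E_s=(\gamma_s\lor q)\land(\gamma_s\lor\neg q),\qquad\text{where }\gamma_s=x_{s,1}\land\neg y_{s,0},$$
$$B=\neg\Big(\mathit{odd}\land\mathit{run}\land\bigwedge_{s\ne\mathsf{rej}}E_s\Big).$$
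The shape of $E_s$ is taken from the counterexample to refutation-based interpolation in [8].

Let $A$ be the conjunction of the literals that describe the initial values. A valuation gives $A$ the value $1$ exactly when it assigns those values. Under such a valuation, at time $k$ the registers hold $a_s(k-r)$ and $b_s(k-r)$, and $\mathit{odd}$ holds the constant $k\bmod2$. At time $2t+1$, the value of $\gamma_s$ is $a_s(2t)\land\neg b_s(2t+1)$. Here $(2t,2t+1)$ are the coordinates of the cell $(t,0)$.

*Classical safety.* Classically each $\Diamond_{w,m}(\varphi)$ equals $d\land e$. Since $\delta(\mathsf{LLL})=\mathsf L$, both $a_{\mathsf L}(i)$ and $b_{\mathsf L}(j)$ equal $h\lor(d\land e)$ for $i,j\ge1$. Also $a_{\mathsf L}(0)=0$. Hence $\gamma_{\mathsf L}$ and $E_{\mathsf L}$ are false at all odd times, and $B$ always holds.

*(a)* At even times $\mathit{odd}=0$. At time $2t+1$, let $s=c(t,0)\ne\mathsf{rej}$. Lemma 3 gives $\gamma_s=0$, so $E_s=q\land\neg q=0$.

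*(b)* Let $c(t,0)=\mathsf{acc}$ and $k_0=2t+2$. As in (a), $E_{\mathsf{acc}}=0$ at time $2t+1$, so $\mathit{run}=0$ at time $k_0$. Put
$$I=\bigwedge_{k<k_0}B\langle k\rangle\ \land\ \neg\mathit{run}\langle k_0\rangle .$$
Then $I\le B$, and (a) gives $1\le A\vdash1\le I$. By (1), $I[f]$ is the conjunction of $B\langle1\rangle,\dots,B\langle k_0\rangle$ and $\neg\mathit{run}\langle k_0+1\rangle$. Since $\neg\mathit{run}\le B$ and $\neg\mathit{run}\le\neg f_{\mathit{run}}$, we obtain $I\le I[f]$.

*(c)* Let $c(t_0,0)=\mathsf{rej}$ and $k=2t_0+1$, and use the interpretation of Lemma 4. Since $M$ does not accept, $\gamma_{\mathsf{acc}}$ contains some $v_\omega$ at every odd time up to $k$. At time $k$, so does every $\gamma_s$ with $s\ne\mathsf{rej}$.

Interpret $q$ as the line through $\sum_\omega v_\omega$. A subspace $\gamma$ containing some $v_\omega$ is not contained in the hyperplane $\neg q$, so $(\gamma\lor q)\land(\gamma\lor\neg q)\ge q$. Thus $\mathit{run}\ge q$ up to time $k$, and $\neg B\langle k\rangle\ge q\ne0$.

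For the second valuation, glue a four-element Boolean algebra to the subspace lattice by identifying their bottoms and their tops. This horizontal sum is orthomodular. Interpret $q$ as one of the two new elements. Now $(\gamma\lor q)\land(\gamma\lor\neg q)=1$ for every nonzero subspace $\gamma$, and the same argument gives $\neg B\langle k\rangle=1$. ∎

Consider the following properties of a system, where $I$ ranges over quantifier-free formulas over $X$. Each implies the next.

- (P1) Some $I$ satisfies $1\le A\vdash1\le I$, as well as $I\le I[f]$ and $I\le B$.
- (P2) Some $I$ satisfies $1\le A\vdash1\le I$, as well as $1\le I\vdash1\le I[f]$ and $1\le I\vdash1\le B$.
- (P3) $1\le A\vdash1\le B\langle k\rangle$ for every $k$.
- (P4) $\{1\le A,\ B\langle k\rangle\le0\}\vdash1\le0$ for every $k$.

**Corollary 1.** *(P1) and (P2) are $\Sigma^0_1$-complete, and (P3) and (P4) are $\Pi^0_1$-complete, even for classically safe systems without inputs. Properties (P1)–(P3) remain undecidable when $\le$ and $\vdash$ refer to any class of ortholattices containing the subspace ortholattices of all $\mathbb R^m$. This includes the orthomodular lattices and the modular ortholattices.*

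*Proof.* The upper bounds hold because $\vdash$ is decidable [9]. By Theorem 1, the system of $M$ has (P3), or (P4), exactly when $M$ does not reject. It has (P1)–(P3) if $M$ accepts and none of them if $M$ rejects, over any class as in the statement. The accepting and the rejecting machines are effectively inseparable. Hence every set separating them is undecidable, and every recursively enumerable one is $\Sigma^0_1$-complete [17]. ∎

In particular, no recursively enumerable family of certificates is sound and complete for (P3) in orthologic.

For the systems of Theorem 1, the first condition of (P1) says that $I$ becomes equivalent to $1$ when the initial constants are substituted. So (P1) is also the ordinary, axiom-free verification condition of a loop preceded by an assignment of constants.

### 4.3 The Transition Relation as Axioms

Now let $T(X,X')$ be a finite set of inequalities, and keep the initial condition on the left of $\le$. The query at depth $k$ is
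$$T(X_0,X_1)\cup\dots\cup T(X_{k-1},X_k)\ \vdash\ A(X_0)\le B(X_k). \tag{3}$$
If $T$ consists of one equation $x'=f_x(X)$ for each $x$, this is OL-safety at depth $k$. General inequalities are much stronger.

**Theorem 2.** *Deciding whether (3) holds for all $k$ is $\Pi^0_1$-complete.*

*Proof.* Membership again follows from [9]. A *unary conjunctive grammar* can be presented as a finite set of rules of the forms
$$Y\supseteq\{1\},\qquad Y\supseteq Y_1\cap Y_2,\qquad Y\supseteq Y_1+Y_2 .$$
Its least solution assigns a set $L(Y)$ of positive integers to each nonterminal $Y$. Jeż and Okhotin [10] proved that equality with any fixed unary conjunctive language is $\Pi^0_1$-complete. In particular, so is the question whether $L(S)=\{1,2,\dots\}$ for a given nonterminal $S$.

Take state variables $l_Y,r_Y$ for each nonterminal, parameters $e,d$, and parameters $g_{\rho,1},g_{\rho,2}$ for each binary rule $\rho$. The set $T$ states that the parameters do not change. For each rule $\rho$ it also contains the axioms below, where $\Diamond_m$ abbreviates $\Diamond_{g_{\rho,m}}$. Axioms without primes are imposed on both $X$ and $X'$.

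| Rule $\rho$ | Axioms |
|---|---|
| $Y\supseteq\{1\}$ | $l_Y\le r_Y'$ |
| $Y\supseteq Y_1\cap Y_2$ | $l_Y\le\Diamond_1l_{Y_1}\land\Diamond_2l_{Y_2}$, $\quad\Diamond_1r_{Y_1}\land\Diamond_2r_{Y_2}\le r_Y$ |
| $Y\supseteq Y_1+Y_2$ | $l_Y\le\Diamond_1l_{Y_1}$, $\quad\Diamond_1r_{Y_1}\le\Diamond_2l_{Y_2}$, $\quad\Diamond_2r_{Y_2}\le r_Y$ |

Add an unconstrained state variable $p$, and put $A=l_S\land p$ and $B=r_S\lor p$. Then (3) holds for $k=0$. We claim that for $k\ge1$ it holds exactly when $k\in L(S)$.

Suppose $0\le i<j\le k$ and $j-i\in L(Y)$. Then the axioms imply that $l_Y$ at time $i$ lies below $r_Y$ at time $j$. This follows by induction on the derivation of $j-i\in L(Y)$, since each $\Diamond_m$ is monotone and independent of time. For a sum, the middle axiom is used at the time where the interval is split. This proves one direction.

For the other, build a finitely branching tree $\Omega$ whose nodes have types $(Y,i)$ with $0\le i\le k$. The root has type $(S,0)$. For each binary rule $\rho$ with left side $Y$, a node of type $(Y,i)$ has:

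- one $(\rho,1)$-child, of type $(Y_1,i)$;
- if $\rho$ is an intersection, one $(\rho,2)$-child, of type $(Y_2,i)$;
- if $\rho$ is a sum, one $(\rho,2)$-child of type $(Y_2,j)$ for each $j\le k$ with $j-i\in L(Y_1)$.

Interpret $g_{\rho,m}$ by Lemma 2, using the map that sends each $(\rho,m)$-child to its parent. At time $t$, put
$$l_Y=[\text{nodes of type }(Y,t)],\qquad r_Y=[\text{nodes of a type }(Y,i)\text{ with }t-i\in L(Y)].$$
The axioms with $r_Y$ or $r'_Y$ on the right hold because $L$ satisfies the rules. The others hold because the required children exist. Give $p$ the value $1$ at time $0$ and the value $0$ afterwards. If $k\notin L(S)$, the basis vector of the root lies in $A(X_0)$ but not in $B(X_k)$. ∎

## 5 Interpolation and Invariants Without Axioms

We return to Definition 2 and prove the main positive result.

**Theorem 3 (Completeness of invariants).** *For a system of size $n$ one can compute a bound $D=2^{O(n^2)}$ such that the following are equivalent.*

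1. *The system is OL-safe.*
2. *It is OL-safe at every depth below $D$.*
3. *It has an invariant $\bigwedge\vec u.\,J$, where $J$ is quantifier-free with $2^{O(n^2)}$ distinct subformulas, and $\vec u$ is empty if the system has no inputs.*
4. *It has an invariant in QOL.*

*Deciding these conditions is PSPACE-complete.*

By Lemma 1, orthologic differs from lattice reasoning only through subformulas equivalent to constants. We first bound the time at which a subformula of the circuit can become constant. We then show that lattice reasoning needs only finitely many interpolants.

### 5.1 When Subformulas Become Constant

Let $N$ consist of the literals over $X\cup U$, the subformulas of $B$ and of the $f_x$, and their negations. Thus $|N|=O(n)$. For $r\in N$, let $\kappa(r)$ be the least $k$ with $r\langle k\rangle\equiv0$, or $\infty$ if there is none. By (1), $r\langle k\rangle\equiv0$ exactly when $k\ge\kappa(r)$.

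A *claim* is a tuple $(r,i,s,j)$ with $r,s\in N$ and $i,j\in\mathbb N$. It is *true* if $r\langle i\rangle\perp s\langle j\rangle$. We derive claims by the following rules:

- (Sym) from $(r,i,s,j)$ infer $(s,j,r,i)$;
- (Hyp) $(\ell,i,\neg\ell,i)$ for every literal $\ell$;
- (Zero) $(0,i,s,j)$;
- (And) from $(r_m,i,s,j)$ for some $m$ infer $(r_1\land r_2,i,s,j)$;
- (Or) from $(r_1,i,s,j)$ and $(r_2,i,s,j)$ infer $(r_1\lor r_2,i,s,j)$;
- (Weak) from $(r,i,r,i)$ infer $(r,i,s,j)$;
- (Step) from $(f_\ell,i,s,j)$ infer $(\ell,i+1,s,j)$, for every state literal $\ell$.

**Lemma 5.** *A claim is derivable exactly when it is true.*

*Proof.* The rules preserve truth. Conversely, use induction on a derivation of $\alpha\perp\beta$ from Fact 2, for all representations $\alpha=r\langle i\rangle$ and $\beta=s\langle j\rangle$. By (Step) and (Sym), we may assume that neither $r$ nor $s$ is a state literal with positive index. Then $r$ and $s$ have the same outermost form as $\alpha$ and $\beta$, and the last rule can be copied. In the case of (Hyp), both literals are state literals with $i=j=0$, or both come from the same copy of an input, so again $i=j$. ∎

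**Lemma 6.** *One can compute $K=2^{O(n^2)}$, with $K\ge1$, such that every finite $\kappa(r)$ is at most $K$.*

*Proof.* The *triple* of a claim is $(r,s,i-j)$. The rules induce rules on triples $(r,s,d)$ with $d\in\mathbb Z$, and a derivation of a claim projects to a derivation of its triple. Conversely, suppose a triple has a derivation of height $h$. Then every claim with that triple and with $i,j\ge h$ is derivable, because passing to a premise lowers $\min(i,j)$ by at most one. It therefore suffices to bound the height needed to derive a triple $(r,r,0)$.

Call $|d|$ the *level* of $(r,s,d)$. Index the triples of each level by $Q=N\times N\times\{+,-\}$; at level $0$ the sign is ignored. The rule (Weak) takes its premise from level $0$. Every other rule with conclusion at a level $m\ge1$ takes its premises from levels $m-1,m,m+1$, in a pattern independent of $m$.

For $Y\subseteq Q$ and $Z\subseteq N$, let $\Phi_H(Y,Z)\subseteq Q$ be the set of triples of level $m+1$ derivable under these conditions:

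- the triples in $Y$ at level $m$ may be assumed as premises of (Step);
- (Weak) may be used, without deriving its premise $(r,r,0)$, exactly when $r\in Z$;
- all conclusions have levels between $m+1$ and $m+H$.

This set does not depend on $m\ge0$, and it grows with $H$, $Y$ and $Z$.

The function $\Phi_H$ determines $\Phi_{H+1}$. Indeed, $\Phi_{H+1}(Y,Z)$ is the least $Y'$ closed under the rules with conclusion at level $m+1$, when premises at levels $m$, $m+1$ and $m+2$ are drawn from $Y$, $Y'$ and $\Phi_H(Y',Z)$, respectively. To see this, cut a derivation at all its nodes of level $m+1$. So the sequence $(\Phi_H)$ is constant as soon as two consecutive members agree. Since it is increasing, it is constant from $H_0=|Q|\,2^{|Q|+|N|}$ onwards.

In the same way, $\Phi_H$ determines the set of level-$0$ triples derivable within levels at most $H$. This is the least set $W$ closed under the rules with conclusion at level $0$, with premises drawn from $W$ and from $\Phi_H(W,\{r:(r,r,0)\in W\})$.

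Hence every derivable triple of level $0$ is derivable within levels at most $H_0$. We may assume that no triple repeats along a branch. The height is then at most $K=|N|^2(2H_0+1)$. ∎

**Lemma 7.** *Whether $\kappa(r)\le k$ is decidable in space polynomial in $n$ and $\log k$.*

*Proof.* Define the *time* of a claim as $\max(i,j)$. A claim is determined by its triple and its time, and no premise has greater time than its conclusion. By (1), a true claim stays true when its time increases and its triple is kept.

A *table* assigns to some triples an entry $(t,h)$, where $t$ lies between the level of the triple and $k$, and $h\le|N|^2(k+1)^2$. The entry denotes the claim with that triple and time $t$. A table is *consistent* if each entry $(t,h)$ denotes the conclusion of a rule instance satisfying the following condition. For each premise, of time $t'$, the triple of that premise has an entry $(t'',h'')$ such that $t''\le t'$ and $(t'',h'')$ is lexicographically smaller than $(t,h)$.

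By lexicographic induction, all entries of a consistent table denote true claims.

Conversely, for each triple that has a true claim of time at most $k$, enter the least such time and the least height of a derivation of that claim. This height is at most the number of claims of time at most $k$. Consider a premise of the last rule in such a derivation. Its entry has $t''\le t'\le t$. Either $t''<t$, or the entry denotes the premise itself and $h''<h$. So this table is consistent.

Thus $\kappa(r)\le k$ exactly when some consistent table has an entry at $(r,r,0)$. A nondeterministic machine guesses the table level by level. To check it, the machine stores only level $0$ and three consecutive levels. Savitch's theorem completes the proof. ∎

### 5.2 Interpolants of a Fixed Shape

From now on, assume that $A$ is reduced. We obtain interpolants by relabelling its syntax tree. Given a substitution $\theta$, give each subformula $\alpha$ of $A$ the label
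$$\lambda_\theta(\alpha)=\{\ell:\ell\text{ is a state literal and }\alpha\sqsubseteq\theta(\ell)\}.$$
Define $\mathrm{post}_\theta(\alpha)$ as the conjunction of the literals in $\lambda_\theta(\alpha)$ with one further formula:

- $\mathrm{post}_\theta(\alpha_1)\circ\mathrm{post}_\theta(\alpha_2)$, if $\alpha=\alpha_1\circ\alpha_2$ with $\circ\in\{\land,\lor\}$;
- $0$, if $\alpha=0$;
- $1$, if $\alpha$ is $1$ or a literal.

The result is a formula over $X$ of size $O(n^2)$, however large $\theta$ is. It depends on $\theta$ only through the labels.

**Lemma 8.** *For every $\varphi$ over $X$, we have $\alpha\sqsubseteq\theta(\varphi)$ if and only if $\mathrm{post}_\theta(\alpha)\sqsubseteq\varphi$.*

*Proof.* Induction on $\alpha$ gives $\alpha\sqsubseteq\theta(\mathrm{post}_\theta(\alpha))$, which proves the implication from right to left.

For the converse, use induction on $|\alpha|+|\varphi|$. The cases $\alpha=0$ and $\varphi=1$ are immediate. If $\varphi$ is a literal, it belongs to $\lambda_\theta(\alpha)$. If $\varphi$ is a conjunction or $\alpha$ is a disjunction, apply the induction hypothesis to both components.

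In the remaining cases, Fact 1 applies to $\alpha\sqsubseteq\theta(\varphi)$. It gives $\alpha_m\sqsubseteq\theta(\varphi)$ for a conjunct $\alpha_m$ of $\alpha$, or $\alpha\sqsubseteq\theta(\varphi_m)$ for a disjunct $\varphi_m$ of $\varphi$. By induction, either $\mathrm{post}_\theta(\alpha)\sqsubseteq\mathrm{post}_\theta(\alpha_m)\sqsubseteq\varphi$ or $\mathrm{post}_\theta(\alpha)\sqsubseteq\varphi_m\sqsubseteq\varphi$. ∎

To apply this in orthologic, we need reduced unrollings. For $r\in N$, consider its maximal subformulas $s$ with $\kappa(s)\le k$ or $\kappa(\neg s)\le k$. Replace them by $0$ or $1$, respectively, and call the result $\mathrm{simp}_k(r)$. This operation commutes with $\neg$, and
$$\mathrm{simp}_k(r)\langle k\rangle\equiv r\langle k\rangle,\qquad \mathrm{simp}_k=\mathrm{simp}_K\ \text{ for }k\ge K. \tag{4}$$
Define substitutions $\eta_k$ by
$$\eta_0(x)=x,\qquad\eta_{k+1}(x)=\eta_k(\mathrm{simp}_k(f_x)),\qquad\eta_k(u)=u_k .$$
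Write $\lambda_k$ and $\mathrm{post}_k$ for $\lambda_{\eta_k}$ and $\mathrm{post}_{\eta_k}$, and put $P_k=\mathrm{post}_k(A)$. The next lemma says that the $P_k$ form a sequence of interpolants for the simplified circuit.

**Lemma 9.** *For all $k$ and all subformulas $\alpha$ of $A$:*

*(a) $A\le P_k\langle k\rangle$;*

*(b) $P_k\sqsubseteq P_{k+1}[\mathrm{simp}_k(f)]$, where $\mathrm{simp}_k(f_x)$ is substituted for each $x$;*

*(c) $A\le B\langle k\rangle$ if and only if $P_k\sqsubseteq\mathrm{simp}_k(B)$;*

*(d) $\lambda_{k+1}(\alpha)=\{\ell:\mathrm{post}_k(\alpha)\sqsubseteq\mathrm{simp}_k(f_\ell)\}$.*

*Proof.* By (4) and induction on $k$, we have $\eta_k(\varphi)\equiv\varphi\langle k\rangle$ for all $\varphi$ over $X\cup U$.

Next, $\eta_k(\mathrm{simp}_k(r))$ is reduced for each $r\in N$, again by induction on $k$. Each of its subformulas is a constant, a subformula of some $\eta_k(\ell)$, or of the form $\eta_k(\mathrm{simp}_k(s))$ for a subformula $s$ that was not replaced. The formula $\eta_k(\ell)$ is a literal or is reduced by induction. In the last case the subformula is equivalent to $s\langle k\rangle$, and hence to neither constant.

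Lemma 8 extends to formulas $\varphi$ over $X\cup U$:
$$\alpha\sqsubseteq\eta_k(\varphi)\iff\mathrm{post}_k(\alpha)\sqsubseteq\varphi. \tag{5}$$
Indeed, neither side changes its truth value when all input literals of $\varphi$ are replaced by $0$. One direction is monotonicity. The other is substitution for literals, since no input occurs in $\mathrm{post}_k(\alpha)$, and no $u_k$ occurs in $\alpha$ or in any $\eta_k(x)$.

Now (5) gives $A\sqsubseteq\eta_k(P_k)$, and hence (a). At $k+1$, this inequality reads $A\sqsubseteq\eta_k(P_{k+1}[\mathrm{simp}_k(f)])$, so (5) gives (b). By Lemma 1, $A\le B\langle k\rangle$ is equivalent to $A\sqsubseteq\eta_k(\mathrm{simp}_k(B))$, so (5) gives (c). Finally, (d) is (5) with $\varphi=\mathrm{simp}_k(f_\ell)$. ∎

### 5.3 The Algorithm and the Invariant

There are at most $2^{2|X||A|}$ labellings of $A$. Put $D=K+2^{2|X||A|}$. The algorithm is given in Figure 1.

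```
def safe(system): Boolean =
  A := reduce(A)
  label(α) := { ℓ | α ⊑ ℓ }                    // for all subformulas α of A
  for k in 0 until D:
    if not (post(A) ⊑ simp(k, B)): return false
    label(α) := { ℓ | post(α) ⊑ simp(k, f(ℓ)) }  // for all α simultaneously
  return true
```

*Figure 1. Deciding OL-safety. The function `post` builds a formula from the current labels, and `simp` uses Lemma 7.*

*Proof of Theorem 3.* The implications $1\Rightarrow2$ and $3\Rightarrow4$ are immediate.

$4\Rightarrow1$. Evaluate the unrolling in a complete ortholattice. By soundness of QOL, the value of $I$ starts above $A$, never decreases along the run, and always lies below the current value of $B$. So $A\le B\langle k\rangle$ holds there. Every ortholattice embeds in a complete one [1], so the inequality holds in all ortholattices.

$2\Rightarrow3$. By (4) and Lemma 9(d), for $k\ge K$ the labelling $\lambda_{k+1}$ is a fixed function of $\lambda_k$. Hence $P_D$ is one of $P_K,\dots,P_{D-1}$. Let $R=P_K\lor\dots\lor P_{D-1}$. Lemma 9(b,c) gives
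$$R\sqsubseteq R[\mathrm{simp}_K(f)],\qquad R\sqsubseteq\mathrm{simp}_K(B).$$
Unrolling to time $K$ and using (4), we obtain
$$R\langle K\rangle\le R\langle K+1\rangle,\qquad R\langle K\rangle\le B\langle K\rangle. \tag{6}$$
Put
$$J=\bigwedge_{k<K}B\langle k\rangle\ \land\ R\langle K\rangle,\qquad I=\bigwedge\vec u.\,J,$$
where $\vec u$ lists the input copies with indices $0,\dots,K-1$. The free variables of $I$ lie in $X$. The formula $J$ has $O(Dn^2)$ distinct subformulas.

Condition 2 and Lemma 9(a) give $A\le J$, and hence $A\le I$. Since $K\ge1$, we have $I\le J\le B$. By (1) and (6), $J\le\mathrm{sh}(J)$, so $I\le\mathrm{sh}(J)$. No input is free in $I$, so we may universally quantify the input copies with indices $1,\dots,K$ on the right. The resulting formula is $I[f]$, up to renaming of bound variables. Thus $I$ is an invariant.

*Upper bound.* By Lemma 9(c,d), Figure 1 decides condition 2. It stores one labelling and a counter of $O(n^2)$ bits. Each test of $\sqsubseteq$ takes polynomial time, and Lemma 7 computes $\mathrm{simp}_k$ in polynomial space.

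*Lower bound.* Suppose there are no inputs and $A$ is a conjunction of literals specifying one complete Boolean state. If $\varphi$ is true in that state, then $A\le\varphi$, by induction on $\varphi$. For such systems, OL-safety therefore coincides with classical safety. Classical safety of these systems is PSPACE-hard: the state encodes a configuration of a polynomial-space machine, each $f_x$ is a formula in a bounded number of neighbouring bits, and $B$ says that the machine has not rejected. ∎

### 5.4 Quantifiers Are Necessary

**Proposition 2.** *Some OL-safe system with four state variables and one input has no quantifier-free invariant.*

*Proof.* We use the formula with which [8] refutes quantifier elimination. Let
$$A=p\land q,\qquad B=p\lor\neg z,$$
$$f_p=q,\qquad f_q=0,\qquad f_x=0,\qquad f_z=\neg u\land(x\lor u).$$
At depths $0$ and $1$, we have $A\le p\langle k\rangle$. At depths $k\ge2$, we have $z\langle k\rangle=\neg u_{k-1}\land(0\lor u_{k-1})\equiv0$. So the system is OL-safe.

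Suppose $I$ is a quantifier-free invariant, which we may take to be reduced. Then
$$I\le I[f]\le B[f]=q\lor\big(u\lor(\neg x\land\neg u)\big).$$
The last formula is reduced, because none of its subformulas is classically constant. Lemma 1 gives $I\sqsubseteq B[f]$. Replacing both $u$ and $\neg u$ by $0$ gives $I\le q$. Therefore $A\le I\le I[f]\le q[f]=0$, a contradiction. ∎

## 6 Further Related Work

The closest work is [8], which provides interpolants for a single inequality and the quantified logic in which our invariants are written. The algorithms of [7, 9] also concern single queries. Decidability of invariant inference has been studied for first-order transition systems [16] and for numerical domains [4]. In those settings the state space is infinite. Here it is finite, and undecidability comes from weakening the logic. Entailment over Hilbert spaces is itself undecidable [6], whereas every individual query in orthologic is decidable.

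Several of our tools adapt known ideas. The existence of the adjoint in Lemma 8 belongs to the theory of lower bounded homomorphisms of free lattices, which goes back to McKenzie [12]; see [5, Chapter II]. We use an explicit form whose shape does not depend on the substitution. When $A$ is a conjunction of literals, the relabelling is essentially ternary simulation [20]. Removing signals that eventually become constant is known in hardware verification as temporal decomposition [2].

The functions $\Phi_H$ of Lemma 6 are summaries in the style of pushdown games [21]. The level-by-level check in Lemma 7 follows the idea behind space-efficient prediction of one-dimensional freezing cellular automata [15]. The two-index layout of a computation in Section 4.2 is that of trellis automata [3].

## 7 Conclusion

For circuits unrolled by substitution without axioms, we showed that orthologic proves safety at every depth exactly when QOL proves an invariant, and that this is decidable in polynomial space. Interpolants of a fixed shape give convergence, and universal quantifiers account for future inputs. The problem is PSPACE-hard, so polynomial-time interpolation does not yield a complete polynomial-time model checker unless P = PSPACE.

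Once the initial condition or a general transition relation is given by axioms, provability at every depth is no longer recursively enumerable. A sound model checker that uses these encodings must therefore either miss some systems that orthologic proves safe at every depth, or use reasoning beyond orthologic.
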